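# A Deterministic Constant-Factor Approximation for $k$-means in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge methods for $k$-means aim to replace lucky initialization by deterministic geometric corrections. We show that splitting and merging can remove the need for randomness on arbitrary data, at almost the cost of reading the input. For every fixed $\varepsilon\in(0,1/2]$, we give a deterministic $(1/\varepsilon)^{O(1/\varepsilon)}$-approximation for $k$-means on $n$ points in $\mathbb R^d$. It uses $nd(kd)^{\varepsilon}$ arithmetic operations, up to factors polylogarithmic in $n$, $d$ and the aspect ratio. No separation, balance or shape assumption is made. To our knowledge, all earlier constant-factor algorithms with almost-linear running time for general $k$ and $d$ are randomized. The main tool is a deterministic substitute for locality-sensitive hashing. It rests on a dichotomy: either some cut from a short list breaks up most pairs in a set, or the median of one of the pieces reveals a cluster. The same tool exactly recovers clusters of arbitrary sizes contained in equal-radius balls, provided their separation is a large constant multiple of the radius.

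## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ points in $\mathbb R^d$ to their nearest centers. Lloyd's algorithm [3] spends $O(nkd)$ operations per iteration and may stop at an arbitrarily poor local solution. The usual remedy is randomness. The $k$-means++ seeding [4] has expected ratio $O(\log k)$. Recent algorithms based on locality-sensitive hashing achieve a constant ratio in roughly $nd+n^{1+\varepsilon}$ time, however large $k$ is [6, 7].

Another line of work seeks deterministic remedies. Many deterministic seedings are used in practice [5]. Building on a structure theorem for local minima [2], Hong, Qian, Chen and Zhang [1] proposed Fission-Fusion $k$-means, which splits a center serving several clusters and merges centers sharing one. Their guarantee concerns identical, well-separated balls and uses $O(k\Delta_{\max}^2/\Delta_{\min}^2)$ runs of Lloyd's algorithm, where $\Delta_{\max}$ and $\Delta_{\min}$ are the extreme distances between true centers. They leave open clusters that differ in size and shape or that overlap. This raises a basic question: can deterministic geometric operations be as reliable and as fast as random ones on every dataset?

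On the theory side, deterministic algorithms have lagged far behind. The hierarchical method of [9] gives a constant ratio using about $nk(n/k)^{\varepsilon}$ distance evaluations (see [10]). With $\tilde O(nk)$ evaluations, Costa and Farokhnejad [10] obtain the ratio $O(\log^2(n/k))$. They also show that in general metrics this budget forces every deterministic algorithm to have ratio $\Omega((\log n/(\log k+\log\log n))^2)$.

In this paper we answer the question in Euclidean space, up to the value of the constant and an arbitrarily small exponent. For data whose aspect ratio is polynomially bounded, we obtain a constant ratio deterministically in time $\tilde O(nd(kd)^\varepsilon)$. For example, if $k=\sqrt n$ and $d\le n$, the entire algorithm is polynomially faster than one direct Lloyd iteration. We use the two operations of [1], but apply them to overlapping sets of points instead of the Voronoi cells of one solution.

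## 2 Structure of Sets That Resist Splitting

Let $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed, and let $k\le n$. Write
$$G(\beta)=\sum_{i=1}^n\min_{j\in[k]}\|x_i-\beta_j\|^2,\qquad \mathrm{OPT}=\min_\beta G(\beta).$$
Arithmetic, comparisons, square roots and rounding have unit cost. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

We identify data points with their indices. A *cell* is a nonempty subset of $[n]$. Pairs $(i,j)$ are ordered, and $i=j$ is allowed. A pair is *$r$-near* if $\|x_i-x_j\|\le r$. A family of cells *joins* a pair if one of its cells contains both points. The *size* of a family is the sum of the cardinalities of its cells. Its *overlap* is the largest number of cells containing one point.

**Definition 2.1.** An *$(r,R,\delta)$-cover* is a family of cells, each of diameter at most $R$, that joins all but at most $\delta n^2$ of the $r$-near pairs.

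We build covers from cruder families, called *cuts*, whose cells may have any diameter. A list of cuts $\mathcal F_1,\dots,\mathcal F_M$ is *$(R,p,T)$-admissible* if each cut has overlap at most $T$, where $T\ge1$, and each pair at distance greater than $R$ is joined by at most $pM$ cuts.

Fix such a list and a nonempty set $C\subseteq[n]$. The *pieces* of $C$ under $\mathcal F_h$ are the nonempty sets $P=S\cap C$ with $S\in\mathcal F_h$. Each piece has exactly one of three types.

1. **Small:** $|P|<p|C|$.
2. **Tight:** $P$ is not small, and at least $3/4$ of its points lie within $3R$ of its coordinatewise median.
3. **Mixed:** $P$ is neither small nor tight.

Small and mixed pieces play the roles of the almost-empty and one-fit-many associations in [1]. Linear-time selection determines the type of $P$ in $O(d|P|)$ operations.

**Properties of small pieces.** The pieces under one cut have total cardinality at most $T|C|$. Summing over all cuts, the small pieces therefore satisfy $\sum|P|^2\le pTM|C|^2$.

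**Properties of mixed pieces.** At least a quarter of the pairs in a mixed piece $P$ are at distance greater than $R$. Suppose otherwise. Then some point $y$ is within $R$ of every member of a set $P'\subseteq P$ with $|P'|\ge3|P|/4$. Let $z$ be the median of $P$. In each coordinate, at least half of $P$ differs from $y$ by at least as much as $z$ does, and at least $|P|/4$ of these points lie in $P'$. Summing over coordinates,
$$\frac{|P|}{4}\|z-y\|^2\le\sum_{i\in P'}\|x_i-y\|^2\le|P|R^2.$$
Thus $\|z-y\|\le2R$, which makes $P$ tight, a contradiction.

A pair at distance greater than $R$ lies in at most $pMT$ pieces over all cuts. Hence the mixed pieces satisfy $\sum|P|^2\le4pTM|C|^2$. Adding the two bounds proves the following.

**Lemma 2.2 (Dichotomy).** *Either $C$ has a tight piece under some cut, or*
$$\frac1M\sum_{h=1}^M\sum_{S\in\mathcal F_h}|S\cap C|^2\le5pT|C|^2.$$

The argument concerns all $|C|^2$ pairs, yet both alternatives can be checked without enumerating pairs.

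## 3 From Structure to Algorithms

We first turn the dichotomy into a procedure for building covers and state our guarantees (Section 3.1). We then describe where the cuts come from (Section 3.2) and how covers yield $k$ centers (Section 3.3).

### 3.1 Fission-Fusion Covers

The procedure maintains working sets $(C,\nu)$, where $\nu$ counts the splits that produced $C$. Fusion collects the points around a tight piece into an output cell. Fission applies the cut that leaves the smallest weighted number of pairs together.

> **Algorithm 1: Fission-Fusion Cover**
>
> **Input:** an $(R,p,T)$-admissible list of $M$ cuts, a radius $r\le R$, and an integer $\ell\ge1$. Put $q=10pT$.
>
> Perform $M$ passes. Each starts from the single working set $([n],0)$ and consists of $2\ell$ rounds of the following steps.
>
> **Step 1 (Fusion).** For each working set $C$, repeat while $C$ has a tight piece, with median $z$: output the cell $\{i\in C:\|x_i-z\|\le3R+r\}$, then delete from $C$ the points within $3R$ of $z$. Discard empty working sets.
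>
> **Step 2 (Detection).** Among the cuts chosen fewer than $4\ell$ times so far, counting all passes, choose $\mathcal F_h$ to minimize
> $$\Psi_h=\sum_{(C,\nu)}q^{-(\nu+1)}\sum_{S\in\mathcal F_h}|S\cap C|^2.$$
>
> **Step 3 (Fission).** Keep each working set $(C,\nu)$, and add $(P,\nu+1)$ for each of its pieces $P$ under $\mathcal F_h$.

Keeping the parent in Step 3 allows a near pair to survive a cut that separates it. The quota in Step 2 prevents such cuts from dominating every pass.

#### 3.1.1 Theoretical Guarantees

In Theorem 3.1 and Corollary 3.3, distinct data points have distances in $[1,\Phi]$ for a given $\Phi\ge2$. The notation $\tilde O_\varepsilon$ hides a constant depending on $\varepsilon$ and a fixed power of $\log(nd\Phi)$.

**Theorem 3.1 (Main Theorem).** *Fix $\varepsilon\in(0,1/2]$. There are deterministic algorithms that output at most $k$ centers, together with an assignment of every point to a center, with the following guarantees.*

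*(a) The cost is at most $(1/\varepsilon)^{O(1/\varepsilon)}\,\mathrm{OPT}$ and the time is $\tilde O_\varepsilon(nd(kd)^\varepsilon)$.*

*(b) The cost is at most $O(\varepsilon^{-8})\,\mathrm{OPT}$ and the time is $\tilde O_\varepsilon(nd^{O(1)}k^\varepsilon)$.*

The core of the proof is the next theorem, which needs no bound on the aspect ratio.

**Theorem 3.2 (Deterministic Covers).** *Fix $\varepsilon\in(0,1/2]$. Given $n$ points in $\mathbb R^d$, $r>0$ and $\delta\in(0,1/2]$, one can deterministically compute an $(r,cr,\delta)$-cover with $O_\varepsilon((d/\delta)^{O(1)})$ cells and either of the following guarantees.*

*(a) $c=(1/\varepsilon)^{O(1/\varepsilon)}$, the size is $O_\varepsilon(n(d/\delta)^\varepsilon)$, and the time is $O_\varepsilon(nd(d/\delta)^\varepsilon\log2n)$.*

*(b) $c=O(\varepsilon^{-3/2})$, the size is $O_\varepsilon(nd^{O(1)}\delta^{-\varepsilon})$, and the time is $O_\varepsilon(nd^{O(1)}\delta^{-\varepsilon}\log2n)$.*

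For unbalanced data, even a global minimizer of $G$ can miss a small cluster. Covers still find it when the clusters are separated.

**Corollary 3.3 (Exact Recovery).** *For each $\varepsilon\in(0,1/2]$ there is $C_\varepsilon=(1/\varepsilon)^{O(1/\varepsilon)}$ with the following property. Suppose the data lie in $k$ balls of an unknown radius $r>0$, each ball contains a data point, and their centers are at least $C_\varepsilon r$ apart. Given $k$, the partition into balls can be recovered deterministically in time $\tilde O_\varepsilon(nd(kd)^\varepsilon)$.*

The proofs appear in Appendices A and B.

### 3.2 Subroutines for Generating Cuts

#### 3.2.1 Low Dimension: Shifted Grids

We project the data to a constant dimension by each map in an explicit list, and partition each image by shifted grids. This gives an admissible list of $O_\varepsilon(d^2)$ cuts and leads to part (b) of Theorem 3.2.

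#### 3.2.2 High Dimension: Covers as Cuts

The cost of Algorithm 1 is quadratic in the number of cuts, so a nearly linear dependence on $d$ requires a much shorter list. We use slightly more than $Q$ projections, each reducing the dimension by a factor close to $Q$. Here $Q$ is a small power of $d/\delta$. We compute a cover of each projected dataset recursively, and use these covers as the cuts. The sum of the dimensions of the subproblems grows very little from one level to the next.

### 3.3 Over-specification of the Number of Clusters

Like the Fusion-only variant in [1], our algorithm first fits too many centers and then reduces their number.

> **Algorithm 2: Deterministic $k$-means**
>
> **Step 1 (Over-specify).** Set $U=[n]$ and repeat until $U$ is empty. Compute $(r,cr,1/(16k))$-covers of $U$ for $r=2^j/(2c)$, $j=0,1,\dots$, and accept the first whose union contains at least $|U|/4$ points. Choose one data point in each cell as its representative. Map each covered point to the representative of a cell containing it, and remove it from $U$.
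>
> **Step 2 (Reweight).** Let $Y$ be the set of distinct representatives used, and let $w_y$ count the points mapped to $y$. If $|Y|\le k$, return $Y$.
>
> **Step 3 (Reduce).** Use covers of $Y$ to compute solutions in which each center has a price $\lambda$. Bisect on $\lambda$ to obtain one solution with at most $k$ centers and one with more than $k$. Return the first, or merge clusters of the second, as specified in Lemma A.4.

## 4 Related Work and Connection

### 4.1 Hashing without Randomness

The fast algorithms of [6, 7] rely on locality-sensitive hashing [12]. Hashing without false negatives [16, 17, 18] guarantees that near pairs collide, but uses randomness to limit collisions of far pairs. Derandomizing dimension reduction by conditional expectations [21] examines every vector to be preserved, which means $n^2$ differences. Deterministic nearest-neighbor structures with polynomial preprocessing appear in [16, 23]. Alman, Chan and Williams [22] give deterministic subquadratic algorithms for offline nearest neighbors with ratio close to one.

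Removing dense balls before hashing is an idea from data-dependent hashing [19]. Narayanan [20] uses coordinatewise medians to locate a ball containing a majority of the points. Our contributions are the selection of cuts from cell counts alone, the quota that protects near pairs, and the recursion on dimension.

### 4.2 Additional Related Work

Cohen-Addad, Saulpic and Schwiegelshohn [11] derandomize sketches and approximation schemes for Euclidean clustering; their schemes take time exponential in $k$. Step 1 of Algorithm 2 is a deterministic analogue of successive sampling [15]. Step 3 adapts the primal-dual method and rounding of Jain and Vazirani [8] to implicitly represented neighborhoods. We also use the coarsening procedure of Awerbuch and Peleg [14], Indyk's explicit Euclidean sections [13], and Chan's diagonal grid shifts [24].

## 5 Discussion

**Beyond clustering.** Apply Theorem 3.2(a) with $\delta=1/(2n^2)$ at every dyadic radius, and connect each cell by a star. A pair at distance $u>0$ is joined at a radius below $2u$, so it has a path of length at most $4cu$. After rescaling $\varepsilon$, this gives a Euclidean spanner of constant stretch in deterministic time $\tilde O_\varepsilon((nd)^{1+\varepsilon})$.

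**Euclidean versus metric data.** When $k$, $d$ and $\log\Phi$ are polylogarithmic in $n$, Theorem 3.1 gives a constant ratio in time $n\,\mathrm{polylog}\,n$. For such $k$, the lower bound of [10] rules this out in general metrics.

**Limitations.** The constants are large, and we make no claim of practical efficiency. The randomized algorithm of [7] has a much better dependence on $\varepsilon$. Corollary 3.3 needs more separation than the value 30 in [1], and our theorems do not analyze the original loop of [1].

## 6 Conclusion

Constant-factor Euclidean $k$-means can be solved in almost-linear time without randomness, and with no assumption on the clusters. Two questions remain: whether the factor $d^\varepsilon$ can be removed, and whether the running time in Theorem 3.1(a) permits a ratio polynomial in $1/\varepsilon$.

## Appendix A. Proof of Theorem 3.1

This appendix uses Theorem 3.2 and Lemma B.2, which are proved independently in Appendix B. Let $c\ge1$ be the constant in Theorem 3.2, and put
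$$c'=2\lceil1/\varepsilon\rceil c,\qquad A=36c'^2,\qquad N=|Y|.$$
Let $\mathrm{OPT}_Y$ be the least weighted cost of serving $Y$ by at most $k$ centers chosen from $Y$. Running times are stated for part (a). For part (b), multiply them by $d^{O(1)}$.

**Proof of Theorem 3.1.** If $k=1$, return the mean. Otherwise run Algorithm 2, and let $D$ be the total squared distance from the points to their representatives. Lemma A.1 gives $D\le128c^2\,\mathrm{OPT}$, which settles the case $N\le k$.

Suppose $N>k$. The optimal centers serve $Y$ at cost at most $2D+2\,\mathrm{OPT}$. Moving each center to its nearest point of $Y$ at most doubles its distance to any point of $Y$. Hence $\mathrm{OPT}_Y\le8(D+\mathrm{OPT})$.

Assign each data point to the center that Lemma A.4 gives to its representative. The cost is at most
$$2D+32A\,\mathrm{OPT}_Y=O(c^4/\varepsilon^2)\,\mathrm{OPT}.$$
The time is $\tilde O_\varepsilon(nd(kd)^\varepsilon+Nd(dN)^{3\varepsilon})$. Since $N\le n$ and $N=O_\varepsilon((kd)^{O(1)}\log2n)$, this is $\tilde O_\varepsilon(nd(kd)^{O(\varepsilon)})$. Dividing $\varepsilon$ by an absolute constant proves both parts. ∎

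**Lemma A.1 (Over-specification).** *Step 1 of Algorithm 2 takes time $\tilde O_\varepsilon(nd(kd)^\varepsilon)$ and gives $N=O_\varepsilon((kd)^{O(1)}\log2n)$ and $D\le128c^2\,\mathrm{OPT}$.*

**Proof.** We first show:

(∗) If at least half of $U$ lies within $r/2$ of some set of $k$ centers, then the cover at radius $r$ passes the acceptance test.

Group those points by nearest center, and let $u_b$ count the uncovered points in group $b$. They form $u_b^2$ near pairs that are not joined. Thus $\sum_bu_b^2\le|U|^2/(16k)$, and Cauchy–Schwarz gives $\sum_bu_b\le|U|/4$. This proves (∗).

In particular, every radius $r\ge2\Phi$ passes. There are $O(\log2n)$ iterations, so Theorem 3.2 gives the bounds on time and $N$.

Let $n_t=|U|$ in iteration $t$, and let $\rho_t$ be the accepted radius. This iteration contributes at most $c^2n_t\rho_t^2$ to $D$. If $\rho_t=1/(2c)$, it contributes zero, because each cell consists of identical points. Otherwise $\rho_t/2$ was rejected. By (∗), more than $n_t/2$ points are then farther than $\rho_t/4$ from the optimal centers.

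Sort the distances of all $n$ points to the optimal centers as $e_1\ge\dots\ge e_n$. The intervals $(3n_t/8,n_t/2]$ are disjoint, because $n_{t+1}\le3n_t/4$. Therefore
$$\mathrm{OPT}=\int_0^ne_{\lceil u\rceil}^2\,du\ge\sum_{t:\,\rho_t>1/(2c)}\frac{n_t}{8}\cdot\frac{\rho_t^2}{16}\ge\frac{D}{128c^2}.\qquad∎$$

Set $r_j=2^j/(2c')$ for $0\le j\le J$, where $J$ is the first index with $r_J^2>n\Phi^2$. Put $r_{-1}=0$.

**Lemma A.2 (Neighborhoods).** *In time $\tilde O_\varepsilon(Nd(dN)^{3\varepsilon})$ one can compute, for each $0\le j\le J$, a partition of $Y$ into groups and one subset of $Y$ per group, with the following properties. The subset $V_j(z)$ attached to the group of $z$ contains all points of $Y$ within $r_j$ of $z$, and only points within $c'r_j$ of $z$. The subsets have total size $\tilde O_\varepsilon(N(dN)^{3\varepsilon})$.*

**Proof.** Compute an $(r_j,cr_j,1/(2N^2))$-cover of $Y$. It joins every $r_j$-near pair. Let $E_z$ be the nonempty set of cells containing $z$. Apply Lemma B.2 to the $N$ sets $E_z$ with $\kappa=\lceil1/\varepsilon\rceil$. This partitions $Y$ into groups. Attach to each group the union of all cells meeting it.

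This union contains every $r_j$-neighbor of every group member. Two members are linked by at most $2\kappa-2$ steps, each inside a cell, so the union lies within $2\kappa cr_j$ of each member. Each cell is used by at most $1+N^\varepsilon\ln N$ groups, which gives the size and time bounds. ∎

Note that $V_0(z)=\{z\}$. A *solution* is a set $S\subseteq Y$ with a map $\sigma:Y\to S$. Its cost is $\operatorname{cost}(S)=\sum_yw_y\|y-\sigma(y)\|^2$.

**Lemma A.3 (Priced Centers).** *Let $k\ge2$ and $0\le\lambda\le n\Phi^2$. Within the time bound of Lemma A.2, one can find a solution with*
$$\operatorname{cost}(S)\le A\big(\mathrm{OPT}_Y+\lambda(k-|S|)\big).\tag{1}$$
*One may take $S=Y$ at $\lambda=0$, and any single center at $\lambda=n\Phi^2$.*

**Proof.** The endpoint claims are immediate. For other $\lambda$, introduce variables $b_{y,j}$, initially zero, and define
$$\alpha_y=\sum_jb_{y,j},\qquad \pi(y,z)=\sum_{j:\,y\in V_j(z)}b_{y,j},\qquad \operatorname{load}(z)=\sum_yw_y\pi(y,z).$$
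We say that $y$ *pays* $z$ if $\pi(y,z)>0$.

*Raising the variables.* All points start active. In phase $j=0,1,\dots,J$, process the active points one at a time. Raise $b_{y,j}$ until it equals $r_j^2-r_{j-1}^2$, or until some $z$ with $y\in V_j(z)$ has load $\lambda$. If the latter condition holds, $y$ becomes inactive, with *level* $j$ and *witness* $z$.

Loads never exceed $\lambda$. Since $\alpha_y\le\operatorname{load}(y)\le\lambda<r_J^2$, every point becomes inactive.

If $y\notin V_j(z)$, then $r_j<\|y-z\|$. The variables $b_{y,j}$ at such indices sum to at most $\|y-z\|^2$, so $\alpha_y\le\|y-z\|^2+\pi(y,z)$. Summing along an optimal assignment gives
$$\sum_yw_y\alpha_y\le\mathrm{OPT}_Y+\lambda k.\tag{2}$$

*Opening centers.* If $y$ has level $j$ and witness $z$, its *territory* is $\bigcup_{i\le j}V_i(z)$. This set contains every payer of $z$, because the load of $z$ cannot rise after $y$ becomes inactive.

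Process the points in nondecreasing order of level. Select a territory, and put its witness in $S$, if it is disjoint from all previously selected territories. A witness lies in the corresponding territory, so it is opened at most once. Each center in $S$ has load $\lambda$, and each point pays at most one center in $S$.

*Assigning points.* We choose $\sigma$ so that
$$\|y-\sigma(y)\|^2\le A\Big(\alpha_y-\sum_{z\in S}\pi(y,z)\Big).\tag{3}$$
The right side is nonnegative.

Suppose $y$ pays $z\in S$. Set $\sigma(y)=z$, and let $j$ be the first phase in which it pays $z$. If $j=0$, then $y=z$. Otherwise all earlier variables of $y$ are at their upper bounds and none is paid to $z$. Hence
$$\alpha_y-\pi(y,z)\ge r_{j-1}^2\ge\|y-z\|^2/(4c'^2).$$

Suppose $y$ pays no center in $S$, and let $j$ be its level. If $j=0$, its territory is $\{y\}$ and is selected, so set $\sigma(y)=y$. Otherwise its territory meets a selected territory of level at most $j$, possibly itself. Assign $y$ to the witness of that territory. The distance is at most $3c'r_j$, while $\alpha_y\ge r_j^2/4$. This proves (3).

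Summing (3) with weights and applying (2) proves (1).

*Running time.* In phase $j$, all members of a group receive the same increase in load. It suffices to maintain that increase and a member of maximum load for each group. Processing $y$ then scans only the neighborhoods containing $y$. When a territory is selected, mark its points and all neighborhoods containing them with its witness. Each point is marked at most once, and testing a territory reads at most $J+1$ marks. The work is linear in $N(J+1)$ plus the total size of the neighborhoods. ∎

**Lemma A.4 (Reduction to $k$ Centers).** *If $2\le k<N$, a solution with at most $k$ centers and cost at most $16A\,\mathrm{OPT}_Y$ can be found in time $\tilde O_\varepsilon(Nd(dN)^{3\varepsilon})$.*

**Proof.** Bisect $[0,n\Phi^2]$, keeping a solution with more than $k$ centers at the lower endpoint and one with at most $k$ at the upper endpoint. After $O(\log(n\Phi))$ steps we have solutions $(S_1,\sigma_1)$ and $(S_2,\sigma_2)$ satisfying (1), with sizes $k_1\le k<k_2$ and prices $0\le\lambda_1-\lambda_2\le1/N$.

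Write $G_1,G_2$ for their costs and put $\theta=(k_2-k)/(k_2-k_1)$. Then $\theta(k-k_1)=(1-\theta)(k_2-k)\le N$. Also $\mathrm{OPT}_Y\ge1$, because $N>k$. Thus
$$\theta G_1+(1-\theta)G_2\le A(\mathrm{OPT}_Y+1)\le2A\,\mathrm{OPT}_Y.$$
If $\theta\ge1/2$, return $S_1$.

Otherwise, for each $z\in\sigma_1(Y)$, let $\phi(z)$ be the point nearest to $z$ in $\{\sigma_2(y):\sigma_1(y)=z\}$. Protect exactly $k_1$ centers of $S_2$, including every $\phi(z)$. The *fallback* of $y$ is $\phi(\sigma_1(y))$, at distance at most $2\|y-\sigma_1(y)\|+\|y-\sigma_2(y)\|$. The total weighted fallback cost is therefore at most $8G_1+2G_2$.

Among the $k_2-k_1$ unprotected centers, delete the $k_2-k$ whose clusters have the least fallback cost, and send their points to their fallbacks. This takes $\tilde O(Nd)$ time. The resulting cost is at most
$$G_2+\theta(8G_1+2G_2)\le8\big(\theta G_1+(1-\theta)G_2\big)\le16A\,\mathrm{OPT}_Y.\qquad∎$$

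**Proof of Corollary 3.3.** Take separation at least $(4c+2)r$, so that points of different balls are at least $4cr$ apart. Let $\rho^*$ be the first radius $2^j/(2c)$, $j\ge0$, that is at least $2r$. Either $\rho^*<4r$ or $\rho^*=1/(2c)$. In both cases, no cell computed at a radius at most $\rho^*$ meets two balls.

By (∗), Step 1 of Algorithm 2 always accepts a radius at most $\rho^*$. Each point is therefore mapped to a representative in its own ball.

Now compute covers of $Y$ with $\delta=1/(2N^2)$ at the same increasing radii. Stop when the graph of joined pairs has at most $k$ components; these can be found from the point-cell incidence graph. Up to radius $\rho^*$ the components refine the true partition, and at $\rho^*$ they equal it. Hence the output is correct. The time is bounded as in Theorem 3.1, after the same rescaling of $\varepsilon$. ∎

## Appendix B. Proof of Theorem 3.2

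We analyze Algorithm 1, show how to reduce overlap, and construct the projections. We then combine these ingredients recursively.

### B.1 Analysis of Algorithm 1

Call a pair *good* if it is $r$-near and is joined by at least $3M/4$ of the input cuts.

**Lemma B.1.** *Suppose $40pT\le1$. Algorithm 1 outputs cells of diameter at most $8R$ that join all but at most $M(40pT)^\ell n^2$ good pairs. The output has size $O(nM(1+T)^{2\ell}/p)$, and the time is $O(ndM^2(1+T)^{2\ell}/p)$.*

**Proof.** Each output cell has diameter at most $2(3R+r)\le8R$.

*Few pairs survive many splits.* Within a pass, let $\Psi=\sum_{(C,\nu)}q^{-\nu}|C|^2$. Initially $\Psi=n^2$, and Fusion does not increase it. After Fusion, Lemma 2.2 applies to every working set and gives
$$\frac1M\sum_h\Psi_h\le\frac{5pT}{q}\Psi=\frac\Psi2.$$
Fewer than $2\ell M$ choices have been made, so fewer than $M/2$ cuts have reached their quota. The chosen cut therefore has $\Psi_h\le\Psi$, and Fission at most doubles $\Psi$. Since $q\le1$, at the end of each pass
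$$\sum_{(C,\nu):\,\nu\ge\ell}|C|^2\le q^\ell2^{2\ell}n^2=(40pT)^\ell n^2.\tag{4}$$

*Every missed good pair survives many splits.* Fix a good pair that no output cell joins. If a working set contains both points, Fusion deletes neither from that set: at the first such deletion, the output cell would contain both.

At most $M/4$ cuts fail to join the pair, and together they are chosen at most $\ell M$ times. In some pass, they are therefore chosen in at most $\ell$ of the $2\ell$ rounds. Follow the pair through this pass, moving to a common piece when the chosen cut joins it and staying in the parent otherwise. The pair ends in a working set with $\nu\ge\ell$. Summing (4) over the $M$ passes bounds the number of such pairs.

*Size and time.* Store, for each point and cut, the cells containing that point. All pieces of a set $C$, their types and their cardinalities can then be computed in $O(MTd|C|)$ time. Each Fusion deletion removes at least a $3p/4$ fraction of the current set. Summing a geometric series, one round spends $O(MTd|C|/p)$ time on $C$ and outputs cells of total size $O(|C|/p)$.

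After $j$ rounds the working sets have total size at most $(1+T)^jn$. Summing over rounds and passes, using $T\sum_{j<2\ell}(1+T)^j\le(1+T)^{2\ell}$, finishes the proof. ∎

### B.2 Reducing Overlap

The following is the coarsening argument of [14].

**Lemma B.2.** *Given $f$ nonempty sets and an integer $\kappa\ge1$, put $T'=1+f^{1/\kappa}\ln f$. In time $O(T')$ times their total size, the sets can be partitioned into groups such that:*

1. *any two sets in a group are linked by a chain of at most $2\kappa-1$ sets, with consecutive sets intersecting;*
2. *each element belongs to the unions of at most $T'$ groups.*

**Proof.** Put $g=f^{1/\kappa}$ and work in phases. At the start of a phase, all ungrouped sets are available. Start with a collection $\mathcal Y$ consisting of one available set. Let $\mathcal Z$ consist of the available sets meeting $\bigcup\mathcal Y$. If $|\mathcal Z|>g|\mathcal Y|$, replace $\mathcal Y$ by $\mathcal Z$ and repeat. Otherwise declare $\mathcal Y$ a group and make all of $\mathcal Z$ unavailable. Continue until no set is available.

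A group grows at most $\kappa-1$ times, which proves the first claim. The unions formed in one phase are disjoint. Each phase groups at least a $1/g$ fraction of the remaining sets, so there are at most $T'$ phases. Breadth-first search in the incidence graph implements each phase in linear time. ∎

**Lemma B.3 (Thinning).** *An $(r,R,\delta)$-cover of size at most $nW$, with $W\ge1$, can be converted into an $(r,2\kappa R,2\delta)$-cover with at most $f=W^2/\delta$ cells and overlap at most $T'=1+f^{1/\kappa}\ln f$. The time is $O(T'nW)$.*

**Proof.** Discard the cells with fewer than $\delta n/W$ points. Together they join at most $\delta n^2$ pairs, and at most $f$ cells remain. Apply Lemma B.2 and replace each group by its union. ∎

### B.3 Explicit Projections

We use two published results.

**Euclidean sections** ([13]; see also [25, §1.1]). There is an absolute constant $\gamma>0$ such that, in deterministic time polynomial in $Q$, one can construct a $Q$-dimensional subspace of $\mathbb R^L$, with $L=Q^{1+o(1)}$, on which $\|y\|_1\ge\gamma\sqrt L\|y\|_2$.

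Take a matrix whose columns are an orthonormal basis of this subspace. If $u$ is a uniformly chosen row multiplied by $\sqrt L$, then
$$\mathbb E\langle u,v\rangle^2=\|v\|^2,\qquad\mathbb E|\langle u,v\rangle|\ge\gamma\|v\|\qquad(v\in\mathbb R^Q).\tag{5}$$

**Expander walks** ([26, 27]). For every sufficiently large $L$, one can construct in polynomial time a regular graph on $[L]$ of absolute constant degree whose nontrivial normalized eigenvalues have modulus at most $1/2$. For any vertex set, the fraction of an $m$-vertex stationary walk spent in it deviates from its density by $\tau$ or more with probability at most $2e^{-\tau^2m/8}$.

Repeating all rows equally often lets us assume that $L$ is large enough.

**Lemma B.4.** *There is an absolute constant $K\ge1$ such that the following holds. For integers $Q\ge2$ and $s\ge1$, there are $m=O(s)$ and a list of $M\le Q^{1+o(1)}2^{O(s)}$ linear maps $\Pi_h:\mathbb R^d\to\mathbb R^{m\lceil d/Q\rceil}$ such that, for every $v$:*

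1. *at most $M/16$ maps have $\|\Pi_hv\|>4\|v\|$;*
2. *at most $2^{-s}M$ maps have $\|\Pi_hv\|<\|v\|/K$.*

*The list is constructed in time $(Q2^s)^{O(1)}$, and each map is applied in time $O(m(d+Q))$.*

**Proof.** Pad $v$ with zeros and divide it into $Q$ blocks $v_1,\dots,v_Q$ of length $\lceil d/Q\rceil$. Put $P_uv=\sum_iu_iv_i$. Applying (5) coordinatewise gives $\mathbb E\|P_uv\|^2=\|v\|^2$. For a standard Gaussian vector $\xi$, (5) and Jensen's inequality give
$$\sqrt{\tfrac2\pi}\,\mathbb E_u\|P_uv\|=\mathbb E_\xi\mathbb E_u\Big|\sum_iu_i\langle v_i,\xi\rangle\Big|\ge\gamma\,\mathbb E_\xi\Big(\sum_i\langle v_i,\xi\rangle^2\Big)^{1/2}\ge\gamma\sqrt{\tfrac2\pi}\,\|v\|.$$
By the Paley–Zygmund inequality, at least a $\gamma^2/4$ fraction of the rows satisfy $\|P_uv\|\ge\gamma\|v\|/2$.

For every walk $u^{(1)},\dots,u^{(m)}$ in the expander, include the map
$$\Pi v=m^{-1/2}(P_{u^{(1)}}v,\dots,P_{u^{(m)}}v).$$
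The average of $\|\Pi v\|^2$ is $\|v\|^2$, so Markov's inequality proves the first claim.

For all but a $2e^{-\gamma^4m/512}$ fraction of walks, at least $\gamma^2m/8$ of the visited rows satisfy the lower bound above. For these walks, $\|\Pi v\|^2\ge\gamma^4\|v\|^2/32$. A suitable $m=O(s)$ proves the second claim. ∎

The algorithm enumerates all these maps, so probability enters only the analysis.

### B.4 Low Dimension

**Lemma B.5.** *For $a\in(0,1]$, one can compute an $(r,O(a^{-3/2})r,\delta)$-cover of size $O_a(nd^{O(1)}\delta^{-a})$ in time $O_a(nd^{O(1)}\delta^{-a}\log2n)$.*

**Proof.** Apply Lemma B.4 with $Q=\max(d,2)$ and $s=6+\lceil2/a\rceil$. The maps take values in $\mathbb R^m$. For each map and each $j\in\{0,\dots,8m-1\}$, partition the projected points into half-open cubes of side $32mr$, shifted by $4rj(1,\dots,1)$. Sorting computes these $M'=O_a(d^2)$ cuts, each of overlap one.

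An $r$-near pair has projected distance at most $4r$ under at least $15/16$ of the maps. For such a map, each coordinate separates the pair under at most one shift. At most $1/16+1/8$ of all cuts therefore miss the pair, so every $r$-near pair is good.

A pair in one cube has projected distance at most $32m^{3/2}r$. By Lemma B.4, the cuts are $(R,2^{-s},1)$-admissible with $R=32Km^{3/2}r$.

Apply Lemma B.1 with $\ell=\lceil\log_2(M'/\delta)/(s-6)\rceil$. Then $M'(40\cdot2^{-s})^\ell\le\delta$ and $2^{2\ell}\le4(M'/\delta)^a$, which gives all the stated bounds. ∎

Part (b) of Theorem 3.2 follows by taking $a=\varepsilon$ and error $\delta/2$, then discarding small cells as in the proof of Lemma B.3.

### B.5 High Dimension

**Parameters.** Let $t$ be an integer exceeding a sufficiently large absolute constant, and put $a=1/t$. Let $\Lambda=\max(d/\delta,\Lambda_0)$, where $\Lambda_0$ is sufficiently large in terms of $t$. Set
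$$Q=\lceil\Lambda^{2a}\rceil,\quad s=\lceil a^2\log_2\Lambda\rceil,\quad p=2^{-s},\quad T=\Lambda^{a^3},\quad\ell=6t^2,\quad\kappa=10t^3.$$
Take $m$ and $M$ from Lemma B.4. Our choices of $t$ and $\Lambda_0$ ensure
$$M\le Q\Lambda^{O(a^2)}\le\Lambda,\qquad 2m\le\Lambda^{a^2},\qquad40pT\le\Lambda^{-a^2/2},\qquad(1+T)^{2\ell}\le\Lambda^{13a}.\tag{6}$$

**The recursion tree.** The root holds the data, in dimension $d_0=d$. A node at depth $j$ is a leaf if $d_j\le Q$. Otherwise it has $M$ children, which hold the images of its points under the maps of Lemma B.4. By (6),
$$d_{j+1}\le2md_j/Q\le\Lambda^{-a}d_j,\qquad Md_{j+1}\le\Lambda^{O(a^2)}d_j.$$
Since $d\le\Lambda$, the depth is at most $t$. At every depth,
$$M^jd_j\le d\Lambda^{O(a)}.\tag{7}$$

Put $\rho_j=4^jr$ and $\delta_j=18^{-j}\delta\ge\Lambda^{-2}$. We show that each node at depth $j$ can return a $(\rho_j,R_j,\delta_j)$-cover of its own points, with $R_j\ge\rho_j$, overlap at most $T$, and at most $\Lambda^5$ cells. Each node first builds a preliminary cover with error $\delta_j/2$ and size $n\Lambda^{O(a)}\le n\Lambda$.

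**Leaves.** Lemma B.5 supplies the preliminary cover in time $n\Lambda^{O(a)}\log2n$. Its cells have diameter $O(t^{3/2})\rho_j$.

**Internal nodes.** Regard the children's covers as $M$ cuts on the common index set $[n]$. If a pair at distance greater than $KR_{j+1}$ is joined by a child, that child's map contracts it by a factor greater than $K$. By Lemma B.4, the cuts are therefore $(KR_{j+1},p,T)$-admissible.

A $\rho_j$-near pair is $\rho_{j+1}$-near in all but at most $M/16$ children. Each child misses at most $\delta_{j+1}n^2$ of its near pairs. Thus at most $8\delta_{j+1}n^2$ pairs are both near and missed in more than $M/8$ children. Every other $\rho_j$-near pair is good.

Run Algorithm 1 on the node's points with radius $\rho_j$ and $R=KR_{j+1}$. By Lemma B.1 and (6), it misses at most
$$M\Lambda^{-a^2\ell/2}n^2\le\Lambda^{-2}n^2\le\delta_{j+1}n^2$$
good pairs. The total error is at most $9\delta_{j+1}=\delta_j/2$. The cells have diameter at most $8KR_{j+1}$ and total size $n\Lambda^{O(a)}$. Including the projections, the time spent at the node is $nd_j\Lambda^{O(a)}$.

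**Thinning.** At either kind of node, apply Lemma B.3 to the preliminary cover. Since $\delta_j/2\ge\Lambda^{-3}$, at most $\Lambda^5$ cells remain. The error becomes $\delta_j$, and the overlap is at most
$$1+5\Lambda^{a^3/2}\ln\Lambda\le T.$$
Thinning takes time $n\Lambda^{O(a)}$ and multiplies diameters by at most $2\kappa$. This completes the induction.

**Total bounds.** We have $R_j=O(t^{9/2})4^jr$ at a leaf and $R_j=16K\kappa R_{j+1}$ at an internal node. Hence $R_0\le t^{O(t)}r$. The root cover has size at most $nT$ and at most $\Lambda^5$ cells. By (7), the total time is $O_t(nd\Lambda^{O(a)}\log2n)$.

The constant in this exponent is absolute. Taking $t$ to be a sufficiently large constant multiple of $\lceil1/\varepsilon\rceil$ proves part (a) of Theorem 3.2. ∎
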